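\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,mdframed}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle#1,\,#2\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\H{\mathcal{H}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\D{\mathsf{D}}
\def\M{\mathsf{M}}
\def\g{\boldsymbol{g}}

\title{A Short Proof that Redundancy in Cost Functions Gives\\ Resilience in Distributed Optimization and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Gupta and Vaidya (2021) showed that norm-filtered distributed gradient descent withstands $f$ Byzantine agents and $r$ stragglers, up to an error $O(\epsilon)$, when the cost functions are $(f,r;\epsilon)$-redundant. We give an elementary proof of about one page. The non-faulty gradients sum to zero at the optimum, so redundancy bounds the total gradient of all the missing agents in one step. The resulting estimate serves for exact, stale and stochastic gradients alike. It yields all the deterministic theorems of that paper, with weaker hypotheses and smaller error radii, and its stochastic theorem for stragglers. The stochastic theorem for Byzantine agents is false as printed, because one noise coefficient is too small. We give a counterexample and prove the theorem with a coefficient of the right order, which also recovers the authors' later revision.
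\end{abstract}

\section{Introduction}
\label{sec:intro}

Large optimization tasks are often shared among $n$ agents and a server. Agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $Q_i:\R^d\to\R$, and the server seeks a minimizer of the total cost. Up to $f$ agents may be \emph{Byzantine} and send anything. In each iteration, up to $r$ agents may be \emph{stragglers} and answer too late. We assume $n>2f+r$. Liu, Gupta and Vaidya~\cite{source} divide the subject into the four problems of Table~\ref{tab:problems}.

\begin{table}[h]
\centering
\caption{The problems of~\cite{source}, with their stochastic versions in parentheses.}
\label{tab:problems}
\begin{tabular}{c|c|c}
 & $f=0$ & $f>0$\\ \midrule
$r=0$ & A (AS) & B (BS)\\ \midrule
$r>0$ & C (CS) & D (DS)
\end{tabular}
\end{table}

Write $F_A=\sum_{i\in A}Q_i$ for a set $A$ of agents. An algorithm is \emph{$(f,r;\epsilon)$-resilient} if it comes within $\epsilon$ of $\arg\min F_\H$ for every set $\H$ of $n-f$ non-faulty agents. Resilience is obtained in~\cite{source} from the following property.

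\begin{definition}[$(f,r;\epsilon)$-redundancy]
The costs are $(f,r;\epsilon)$-redundant if, whenever $\widehat S\subsetneq S\subseteq[n]$, $|S|=n-f$ and $|\widehat S|\ge n-2f-r$, the sets $\arg\min F_S$ and $\arg\min F_{\widehat S}$ are nonempty and at Hausdorff distance at most $\epsilon$.
\end{definition}

We allow $S=[n]$, as the proofs in~\cite{source} do. When $f=r=0$ the condition is empty, and we take $\epsilon=0$. The algorithm under study is the following.

\begin{mdframed}
\textbf{Algorithm 1} (from~\cite{source}). Fix a compact convex set $\W\subset\R^d$, a point $x^0\in\W$ and step sizes $\eta_t\ge0$. In iteration $t=0,1,\dots$:

\noindent\textbf{Step 1:} The server announces $x^t$. A non-faulty agent $i$ replies with $g_i^t=\nabla Q_i(x^t)$, and a faulty one with any vector $g_i^t$.

\noindent\textbf{Step 2:} Let $S^t$ be the first $n-r$ agents to reply. The server combines their vectors into a vector $\g^t$ and sets $x^{t+1}=[x^t-\eta_t\g^t]_\W$, where $[\cdot]_\W$ is Euclidean projection.
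\end{mdframed}

Unless stated otherwise, $\g^t$ is given by \emph{comparative gradient elimination} (CGE): discard the $f$ longest vectors received, breaking ties arbitrarily, and add up the rest. For $f=0$ this is the plain sum.

\subsection{Distributed machine learning}

In learning problems $Q_i(x)=\E_{z\sim\mathcal D_i}\ell(x;z)$ is an expected loss. A non-faulty agent then replies with a mini-batch estimate of $\nabla Q_i(x^t)$, and the algorithm is otherwise unchanged.

\subsection{Results in the problem space}

The central result of~\cite{source} is that Algorithm~1 is $(f,r;O(\epsilon))$-resilient. This is its Theorem~3 with CGE. Its Theorems~1, 2 and~4 are companion results for Problem~C, stale gradients and stochastic gradients. Our theorems carry the same numbers.

The proofs in~\cite{source} estimate the update separately in six settings. They obtain convergence from a truncated quartic potential and a summability lemma of Bottou~\cite{bottou}, and they repeat that argument for stale gradients. We replace the six estimates by one, Lemma~\ref{lem:main}. Its starting point is the identity
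\[
\nabla F_A(x_\H)=-\nabla F_{\H\setminus A}(x_\H)\qquad(A\subseteq\H)
\]
at the minimizer $x_\H$ of $F_\H$. Redundancy makes the right side small, so all late and discarded non-faulty agents can be handled as a single block $A$. Convergence then needs no potential: the iterates enter a ball and cannot leave it.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:det} and~\ref{sec:sto} state the theorems and compare their constants with the known ones, and Section~\ref{sec:summary} concludes. The proofs, in Appendices~\ref{app:det} and~\ref{app:sto}, rely on none of the cited papers.

\section{Related work}
\label{sec:related}

\textbf{Redundancy in cost functions} Exact redundancy and CGE go back to Gupta and Vaidya~\cite{gv}, and approximate redundancy to Liu, Gupta and Vaidya~\cite{approx}. The closest work to ours is~\cite{source} and its revision~\cite{revised}, whose case-by-case proofs fill more than thirty pages. We know of no shorter proof of these results. We keep three ideas from this line of work. Progress is measured by the inner product of $\g^t$ with $x^t-x_\H$. Smoothness turns closeness of minimizers into a gradient bound. A faulty vector that survives CGE is compared with a non-faulty one that does not. What we add is the treatment of the missing agents as one block, and the single estimate covering every setting.

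\textbf{Byzantine fault-tolerant optimization} Allouah et al.~\cite{allouah} analyze robust gradient descent under a gradient dissimilarity condition. Gaucher, Dieuleveut and Hendrikx~\cite{gaucher} simplify that theory by viewing the aggregate as an inexact gradient, and Lemma~\ref{lem:main} takes the same view. Their reduction does not apply here. It needs a rule that returns $v$ whenever all non-faulty agents send $v$, and no rescaling of CGE does so. For CGE with stochastic gradients, a noise factor of order $\sqrt{n-f}$ already appears in~\cite{cgesgd} and in~\cite{revised}.

\textbf{Diminishing step sizes} The enter-and-stay argument that we use for Theorem~\ref{thm:D}(a) is classical for subgradient methods; see Shor~\cite{shor} and Nedi\'c and Bertsekas~\cite{nb}.

\section{Problems C and D}
\label{sec:det}

Fix any set $\H$ of $h=n-f$ non-faulty agents. Nothing is assumed about the behavior of the other $f$ agents. Each setting of~\cite{source} includes the following two assumptions.

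\begin{assumption}
\label{as:smooth}
For each $i\in\H$, the gradient $\nabla Q_i$ is $\mu$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}
\label{as:convex}
For some $\gamma>0$ and all $x,y\in\R^d$, we have $\iprod{x-y}{\nabla F_\H(x)-\nabla F_\H(y)}\ge h\gamma\norm{x-y}^2$. The minimizer $x_\H$ of $F_\H$ lies in $\W$.
\end{assumption}

By Cauchy--Schwarz they imply $\gamma\le\mu$. Throughout, we write
\begin{gather*}
a=h\gamma-(2f+r)\mu,\qquad b=h\mu\epsilon,\qquad \Gamma=\max_{x\in\W}\norm{x-x_\H},\\
e_t=\norm{x^t-x_\H},\qquad \phi_t=\iprod{x^t-x_\H}{\g^t}.
\end{gather*}
In this section the step sizes satisfy
\begin{equation}
\label{eq:steps}
\eta_t\to0\qquad\text{and}\qquad\textstyle\sum_t\eta_t=\infty .
\end{equation}
This is weaker than the condition in~\cite{source}, which asks for $\sum_t\eta_t^2<\infty$. Where that paper writes $\lim e_t\le\D$ we write $\limsup e_t\le\D$, which is what its argument establishes.

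\subsection{Asynchronous optimization}

In Problem C we have $f=0$ and $\H=[n]$.

\begin{theorem}
\label{thm:C}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:convex}, $(0,r;\epsilon)$-redundancy and~\eqref{eq:steps} hold, and that $\alpha=1-r\mu/(n\gamma)>0$. Then
\[
\limsup_{t\to\infty}e_t\le\frac{\mu\epsilon}{\alpha\gamma}.
\]
\end{theorem}

The radius in~\cite{source} is $2r$ times this one.

\subsubsection{Stale gradients}

The server may also reuse old replies. Fix $\tau\ge0$, let $S^t$ be any set of at least $n-r$ agents, and let $\g^t=\sum_{i\in S^t}g_i^t$, where $g_i^t$ is the gradient of $Q_i$ at one of $x^{t-\tau},\dots,x^t$.

\begin{theorem}
\label{thm:stale}
Theorem~\ref{thm:C} holds for this update, with the same radius.
\end{theorem}

We do not need the step sizes to be monotone, as they are in~\cite{source}. The $\tau$-dependent term that~\cite{revised} adds to the radius is also unnecessary.

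\subsection{Asynchronous Byzantine optimization}

The main theorem has a part for general filters and a part for CGE.

\begin{theorem}
\label{thm:D}
Run Algorithm~1 with step sizes satisfying~\eqref{eq:steps}.
\begin{enumerate}
\item[(a)] Let $x_\H$ be any point of $\W$, and let $\g^t$ come from any rule with $\sup_t\norm{\g^t}<\infty$. Let $\D^*\ge0$ and $\xi>0$. Suppose that for all large $t$, $e_t\ge\D^*$ implies $\phi_t\ge\xi$. Then $\limsup_t e_t\le\D^*$.
\item[(b)] Suppose that Assumptions~\ref{as:smooth} and~\ref{as:convex} and $(f,r;\epsilon)$-redundancy hold, and that $a>0$. Then CGE satisfies $\sup_t\norm{\g^t}<\infty$ and $\phi_t\ge ae_t(e_t-\D)$, and
\[
\limsup_{t\to\infty}e_t\le\D,\qquad\text{where }\ \D=\frac{(f+1)b}{a}.
\]
\end{enumerate}
\end{theorem}

The uniform bound in (a) is the hypothesis of Lemma~1 of~\cite{source}, from which that paper reads off its Theorem~3.

To compare (b) with~\cite{source}, put $a'=h\gamma-2(f+r)\mu$ and $\alpha=a'/((n-r)\gamma)$. That paper assumes $\alpha>0$ and obtains the radius\footnote{In~\cite{source}, the term of $\alpha$ containing $\mu$ is misprinted with a plus sign for Problems D and DS. The proofs there use the value given here, and~\cite{revised} corrects the sign. With the plus sign the claim is false. Take $n=3$, $f=1$, $r=0$, $\W=[-1,1]$, $Q_1=Q_3=x^2/2$ and $Q_2=3x^2/2$, so that $\epsilon=0$. If $x^0=1$ and agent~3 always sends $-2$, then $\g^t=-1$ and $x^t=1$ for all $t$.}
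\[
\D'=\frac{4\mu(f+r)\epsilon}{\alpha\gamma}=\frac{2(f+r)\cdot2(n-r)\mu\epsilon}{a'}.
\]
If $a'>0$ then $h>2r$, so $h\le2(n-r)$. For $f+r\ge1$ we therefore have
\begin{equation}
\label{eq:compare}
a\ge a',\qquad f+1\le2(f+r),\qquad b\le2(n-r)\mu\epsilon .
\end{equation}
Hence $\D\le\D'$; for $f=r=0$ both radii vanish. Part (b) also gives $\phi_t\ge a'\delta(\D'+\delta)$ when $e_t\ge\D'+\delta$, which is the value of $\xi$ stated in~\cite{source}.

\section{Problems BS, CS and DS}
\label{sec:sto}

Let $\F_t$ be the $\sigma$-field of everything determined before the samples of iteration $t$ are drawn, including $x^t$.

\begin{assumption}
\label{as:noise}
For each $i\in\H$, late or not, $\E[g_i^t\mid\F_t]=\nabla Q_i(x^t)$ and $\E[\norm{g_i^t-\nabla Q_i(x^t)}^2\mid\F_t]\le\sigma^2$.
\end{assumption}

Faulty vectors may depend on all current samples. We call the stragglers \emph{oblivious} if $S^t$ is $\F_t$-measurable. This is automatic for $r=0$. It is also the model of~\cite{source}, which holds $S^t$ fixed when taking expectations. Put $k=n-f-r$ and
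\[
(\kappa,s)=\begin{cases}
\bigl(k,\ 2\sqrt{fh}\bigr)&\text{for oblivious stragglers,}\\
\bigl(h,\ 2\sqrt{fh}+\sqrt{rh}\bigr)&\text{for arbitrary stragglers.}
\end{cases}
\]

\begin{theorem}
\label{thm:S}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:noise} and $(f,r;\epsilon)$-redundancy hold, and that $a>0$. Let $\eta_t=\eta$ with $0<\eta<\overline\eta=2a/(\kappa\mu)^2$, and put
\[
\rho=1-2a\eta+\kappa^2\mu^2\eta^2,\qquad P=(f+1+\kappa^2\eta\mu)b+s\sigma,\qquad \M=2\eta P\Gamma+\kappa^2\eta^2(b^2+\sigma^2).
\]
Then $0\le\rho<1$, and for all $t\ge0$,
\begin{align}
\E[e_{t+1}^2\mid\F_t]&\le\rho e_t^2+2\eta Pe_t+\kappa^2\eta^2(b^2+\sigma^2),\label{eq:onestep}\\
\E\,e_{t+1}^2&\le\rho^{t+1}e_0^2+\frac{1-\rho^{t+1}}{1-\rho}\,\M.\label{eq:rate}
\end{align}
\end{theorem}

The right side of~\eqref{eq:rate} is nondecreasing in $\rho$ and $\M$, so it is enough to compare parameters with~\cite{source}. We do so for $\kappa=k$ and $f+r\ge1$. For $f=r=0$ the parameters coincide.

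\textbf{Problem CS } Here $f=s=0$. The values of $\overline\eta$, $\rho$ and $\M$ in~\cite{source} are ours with $f+1$ raised to $r$ and $b$ raised to $2b$. So Theorem~\ref{thm:S} contains that result.

\textbf{Problems BS and DS } The values in~\cite{source} are ours with $a$, $f+1$ and $b$ replaced by the right sides of~\eqref{eq:compare}, and with $s$ replaced by $f+r$. The first three replacements only weaken the theorem. The last one cannot be made in general.

\begin{proposition}
\label{prop:lower}
Let $r=0$, $f\ge1$ and $h\ge8f$. There is an instance satisfying the hypotheses of Theorem~\ref{thm:S}, with $\epsilon=0$, on which~\eqref{eq:rate} fails for all small $\eta$ if $s$ is replaced by any number below $\frac14\sqrt{fh}$.
\end{proposition}

Thus the value $s=f$ printed in~\cite{source} for $r=0$ is wrong whenever $h>16f$. Our value is within a factor of~8 of the best possible in the range of the proposition.

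\subsection{Discussion}

The error in~\cite{source} comes from moving an expectation inside a sum over the agents that CGE keeps, a set that depends on the samples. The authors later revised the result. With $m=n-r$ and $q=f+r$, Theorem~2 of~\cite{revised} asserts~\eqref{eq:rate} with
\begin{align*}
\rho'&=1-2a'\eta+(h^2+2m^2)\mu^2\eta^2,\\
\M'&=4\bigl((2q+h^2\eta\mu)^2+m^2h^2\eta^2\mu^2\bigr)\epsilon^2+\Bigl(\frac{4q^2(1+\sqrt{h-1})^2}{m^2\mu^2}+h^2\eta^2\Bigr)\sigma^2
\end{align*}
in place of $\rho$ and $\M$, for those $\eta>0$ with $\rho'<1$.

Under our assumptions this follows from~\eqref{eq:onestep} for arbitrary stragglers. Apply
\[
2\eta ue_t\le m^2\mu^2\eta^2e_t^2+u^2/(m\mu)^2
\]
to each of the two summands $u$ of $P$. Then use~\eqref{eq:compare} and $s\le2q(1+\sqrt{h-1})$ to get $\E[e_{t+1}^2\mid\F_t]\le\rho'e_t^2+\M'$, and iterate. The separate constants of~\cite{revised} for $f=0$ follow in the same way: keep $a$, use $n$ in place of $m$, and note that $s\le r(1+\sqrt{n-1})$. The extra conditions on $n$ that both papers impose to ensure $\rho\ge0$ are not needed.

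\section{Summary}
\label{sec:summary}

Under redundancy, the output of CGE is the gradient of the non-faulty cost plus an error that one lemma controls. That lemma proves $(f,r;O(\epsilon))$-resilience for Problems C and D, and linear convergence to a neighborhood of $x_\H$ for Problems BS, CS and DS.

\textbf{Discussion on limitations } Like~\cite{source}, we need smoothness and strong convexity. We do not claim that the radius $\D$ or the condition $a>0$ is optimal. When $f>0$ and $\sigma>0$, Theorem~\ref{thm:S} is a corrected form of the statement printed in~\cite{source}, and Proposition~\ref{prop:lower} shows that a correction is unavoidable.

\appendix

\section{Proofs of theorems in Section~\ref{sec:det}}
\label{app:det}

\subsection{Lemma~\ref{lem:main}}

Consider one iteration and drop the index $t$. Let $R=S\cap\H$ be the agents of $\H$ that replied in time. Let $X\subseteq R$ be those that CGE discards, so $|X|\le f$. Put $w_i=g_i-\nabla Q_i(x)$. This is zero for exact gradients, and otherwise records staleness or noise.

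\begin{mdframed}
\begin{lemma}
\label{lem:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:convex} and $(f,r;\epsilon)$-redundancy hold, and that $|S|\ge n-r$. Then
\begin{gather}
\norm{\nabla F_A(x)}\le|A|\mu e+b\qquad\text{for all $A\subseteq\H$ with $|A|\le f+r$},\label{eq:block}\\
\Bigl\lVert\g-\nabla F_\H(x)-\sum_{i\in R}w_i\Bigr\rVert\le(2f+r)\mu e+(f+1)b+2\sum_{i\in X}\norm{w_i},\label{eq:error}\\
\phi\ge ae^2-(f+1)be+\sum_{i\in R}\iprod{x-x_\H}{w_i}-2e\sum_{i\in X}\norm{w_i}.\label{eq:drift}
\end{gather}
\end{lemma}
\end{mdframed}

\begin{proof}
\textbf{First}, by redundancy, $F_{\H\setminus A}$ has a minimizer $y$ with $\norm{y-x_\H}\le\epsilon$. Since $\nabla F_\H(x_\H)=0$ and $\nabla F_{\H\setminus A}(y)=0$,
\[
\norm{\nabla F_A(x_\H)}=\norm{\nabla F_{\H\setminus A}(y)-\nabla F_{\H\setminus A}(x_\H)}\le h\mu\epsilon=b .
\]
As $\nabla F_A$ is $|A|\mu$-Lipschitz, \eqref{eq:block} follows.

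\textbf{Second}, let $L=(\H\setminus R)\cup X$ be the late or discarded agents of $\H$, so $|L|\le r+f$. Let $B$ be the agents outside $\H$ that CGE keeps. Then
\[
\g-\nabla F_\H(x)-\sum_{i\in R}w_i=-\nabla F_L(x)-\sum_{i\in X}w_i+\sum_{j\in B}g_j .
\]
Of the $f$ agents outside $\H$, exactly $f-|X|$ are discarded, so $|B|\le|X|$. No kept vector is longer than a discarded one. Hence, by~\eqref{eq:block} for single agents,
\[
\sum_{j\in B}\norm{g_j}\le\sum_{i\in X}\norm{g_i}\le f(\mu e+b)+\sum_{i\in X}\norm{w_i}.
\]
Together with~\eqref{eq:block} for $A=L$, this gives~\eqref{eq:error}.

\textbf{Third}, Assumption~\ref{as:convex} gives $\iprod{x-x_\H}{\nabla F_\H(x)}\ge h\gamma e^2$. So~\eqref{eq:drift} follows from~\eqref{eq:error} by Cauchy--Schwarz.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:C}, \ref{thm:stale} and~\ref{thm:D}}

Projection onto $\W$ is nonexpansive and fixes $x^t$ and $x_\H$. Therefore
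\begin{equation}
\label{eq:proj}
\norm{x^{t+1}-x^t}\le\eta_t\norm{\g^t},\qquad e_{t+1}^2\le e_t^2-2\eta_t\phi_t+\eta_t^2\norm{\g^t}^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
(a) Fix $\delta>0$. Since $\eta_t\to0$ and $\g^t$ is bounded, \eqref{eq:proj} shows that for all large $t$,
\[
e_t<\D^*\ \Longrightarrow\ e_{t+1}\le\D^*+\delta,\qquad\qquad e_t\ge\D^*\ \Longrightarrow\ e_{t+1}^2\le e_t^2-\eta_t\xi .
\]
Because $\sum_t\eta_t=\infty$, the first case occurs at some such $t$. From then on, both cases preserve the inequality $e_t\le\D^*+\delta$. Let $\delta\to0$.

(b) Here all $w_i$ vanish. By~\eqref{eq:error} and compactness of $\W$, the vectors $\g^t$ are bounded. Inequality~\eqref{eq:drift} reads $\phi_t\ge ae_t(e_t-\D)$. Apply (a) with $\D^*=\D+\delta$ and $\xi=a\delta(\D+\delta)$, and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:C} and~\ref{thm:stale}]
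For $f=0$ we have $a=n\gamma\alpha$ and $\D=\mu\epsilon/(\alpha\gamma)$, so Theorem~\ref{thm:C} is a case of Theorem~\ref{thm:D}(b).

With stale gradients, $\g^t$ is a sum of at most $n$ gradients at points of $\W$, so it is bounded. By~\eqref{eq:proj}, $\norm{x^t-x^{t-j}}\to0$ for each $j\le\tau$. Assumption~\ref{as:smooth} then gives $\max_{i\in S^t}\norm{w_i^t}\to0$. Thus~\eqref{eq:drift} yields $\phi_t\ge ae_t(e_t-\D)-o(1)$. Apply Theorem~\ref{thm:D}(a) with $\D^*=\D+\delta$ and $\xi=a\delta^2/2$, and let $\delta\to0$.
\end{proof}

\section{Proofs of theorems in Section~\ref{sec:sto}}
\label{app:sto}

\subsection{Proof of Theorem~\ref{thm:S}}

\begin{proof}
We use the notation of Lemma~\ref{lem:main}. In the first two steps all expectations are conditional on $\F_t$.

\textbf{First}, we bound $\E\phi$. Let $A\subseteq\H$ be a random set of size at most $j$, which may depend on the samples. By Cauchy--Schwarz and Jensen's inequality,
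\begin{equation}
\label{eq:select}
\E\sum_{i\in A}\norm{w_i}\le\sqrt j\;\E\Bigl(\sum_{i\in\H}\norm{w_i}^2\Bigr)^{1/2}\le\sigma\sqrt{jh}.
\end{equation}
For oblivious stragglers $R$ is fixed, so $\E\sum_{i\in R}w_i=0$. In general $\E\sum_{i\in R}w_i=-\E\sum_{i\in\H\setminus R}w_i$, which has norm at most $\sigma\sqrt{rh}$ by~\eqref{eq:select}. In both cases, \eqref{eq:drift} and~\eqref{eq:select} with $A=X$ give
\begin{equation}
\label{eq:mean}
\E\phi\ge ae^2-\bigl((f+1)b+s\sigma\bigr)e .
\end{equation}

\textbf{Second}, we show that
\begin{equation}
\label{eq:second}
\E\norm{\g}^2\le\kappa^2\bigl((\mu e+b)^2+\sigma^2\bigr).
\end{equation}
If $f=r=0$, then $\kappa=n$ and $\E\norm{\g}^2=\norm{\nabla F_\H(x)}^2+\E\norm{\sum_iw_i}^2\le n^2(\mu^2e^2+\sigma^2)$. Otherwise~\eqref{eq:block} applies to single agents, so $\E\norm{g_i}^2\le(\mu e+b)^2+\sigma^2$ for each $i\in\H$. Note that $|R|\ge k$, and let $J$ be the $k$ lowest-numbered agents of $R$. Since CGE keeps the $k$ shortest vectors,
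\[
\norm{\g}^2\le\Bigl(\sum_{i\in J}\norm{g_i}\Bigr)^2\le k\sum_{i\in J}\norm{g_i}^2 .
\]
For oblivious stragglers $J$ is fixed, and taking expectations gives~\eqref{eq:second}. For arbitrary stragglers, first enlarge $J$ to $\H$ and use $k\le h$.

\textbf{Third}, substituting~\eqref{eq:mean} and~\eqref{eq:second} into~\eqref{eq:proj} gives~\eqref{eq:onestep}. From $\gamma\le\mu$ we get $a\le\kappa\mu$, so $\rho\ge(1-\kappa\mu\eta)^2\ge0$. Also $\rho<1$, because $0<\eta<\overline\eta$. Finally, $e_t\le\Gamma$ turns~\eqref{eq:onestep} into $\E\,e_{t+1}^2\le\rho\,\E\,e_t^2+\M$, and~\eqref{eq:rate} follows by induction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Take $d=1$, $\W=[-1,1]$, $x^0=1$ and $p=f/h$. Each non-faulty agent draws one independent Bernoulli$(p)$ sample $z_i$, and the loss is $\ell(x;z)=x^2/2+(z-p)x$. Every cost is $x^2/2$. Hence $x_\H=0$, $\epsilon=0$, $\gamma=\mu=\Gamma=1$, $a=h-2f$ and $\sigma^2=p(1-p)\le f/h$.

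At $t=0$ the non-faulty agents send $1-p+z_i$. Let the $f$ faulty agents send $-(1-p)$, with ties broken in their favor. CGE then discards the $f$ largest non-faulty values. With $N=\sum_{i\in\H}z_i$, this gives
\[
\g^0=a(1-p)+\max(N-f,0).
\]
Since $\E N=f$ and $\operatorname{Var}N\le f$, we have $\E\max(N-f,0)=\frac12\E|N-f|\le\frac12\sqrt f\le f/2$. Also $ap\ge3f/4$, because $h\ge8f$. Hence $\E\g^0\le a-f/4$.

As $0\le\g^0\le2h$, the projection is inactive for $\eta\le1/h$, and
\[
\E\,e_1^2=\E(1-\eta\g^0)^2\ge1-2a\eta+\eta f/2 .
\]
The right side of~\eqref{eq:rate} at $t=0$ is $1-2a\eta+2\eta s\sigma+O(\eta^2)$. If $s<\frac14\sqrt{fh}$ then $2s\sigma<f/2$, so~\eqref{eq:rate} fails for all small $\eta$.
\end{proof}

\end{document}
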